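# Asymptotically Sharp Criteria of Pólya Type for Multivariate Covariance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a two-parameter family of conditions of Pólya type, each of which implies that an isotropic $m\times m$-matrix-valued function is positive definite in $\mathbb R^n$. Each condition involves finitely many derivatives and truncated moments of the function. For $m=2$ and $n\in\{1,3\}$ the first one is the criterion of Moreva and Schlather. Unlike that criterion, the family has a converse. If the spectral density is regular, a valid model satisfies one of the conditions after an arbitrarily small reduction of its cross-covariances. For bivariate models with completely monotone components, the condition of order $(l^2,l)$ gives the largest admissible correlation with relative error $O(l^{-2})$, uniformly over all such models. The same holds for the powered exponential and the generalized Cauchy model with marginal smoothness parameters in $(0,2)$. For both models we also determine when a nonzero correlation is possible, and we find the largest correlation in closed form on a parameter set with nonempty interior.

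*Keywords:* cross-covariance function; generalized Cauchy model; Mellin transform; Pólya criterion; powered exponential model.

## 1 Introduction

Cokriging and joint simulation of several spatial variables require a model for all their covariances and cross-covariances. If the known validity conditions for that model are too strict, they exclude correlations which the data may well show. It therefore matters how much a validity criterion loses.

Throughout, $\mathbf C=[C_{ij}]_{i,j=1}^m$ is a continuous function from $[0,\infty)$ to the real symmetric matrices with $\mathbf C(r)\to0$ as $r\to\infty$. It is a covariance function in $\mathbb R^n$, or positive definite, if
$$\sum_{i,j}\mathbf a_i^T\,\mathbf C(\|\mathbf x_i-\mathbf x_j\|)\,\mathbf a_j\ge0$$
for all finite families $\mathbf x_i\in\mathbb R^n$, $\mathbf a_i\in\mathbb R^m$. We call $f$ the spectral density of $\psi$ if $\psi(\|\mathbf x\|)=\int_{\mathbb R^n} e^{i\langle \mathbf x,\mathbf u\rangle}f(\|\mathbf u\|)\,d\mathbf u$.

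Of special interest are the bivariate models
$$\mathbf C=\begin{bmatrix}\sigma_1^2\psi_{11}&\rho\sigma_1\sigma_2\psi_{12}\\ \rho\sigma_1\sigma_2\psi_{12}&\sigma_2^2\psi_{22}\end{bmatrix},\tag{1}$$
where $\sigma_i>0$ and the $\psi_{ij}$ are correlation functions. The valid values of $\rho$ form an interval $[-\rho_{\max},\rho_{\max}]$. If the spectral densities $f_{ij}$ are positive and continuous, Cramér's theorem gives
$$\rho_{\max}^2=\inf_{u>0}\frac{f_{11}(u)f_{22}(u)}{f_{12}(u)^2}.\tag{2}$$

Formula (2) settles the bivariate Matérn model [10]; see [5] for more components. The powered exponential and generalized Cauchy models, however, have no elementary spectral density in general. Genton and Kleiber [6] asked for the valid parameters of the multivariate powered exponential model.

Criteria of Pólya type [14, 1, 8, 9] avoid the spectral density by imposing sign conditions on derivatives. Moreva and Schlather [13] combined Euclid's hat [8] with the mixture principle of [15]. Their Theorem 1 states, under some side conditions, that (1) is valid in $\mathbb R$ if $\mathbf C''(r)$ is positive semidefinite, and in $\mathbb R^3$ if $\mathbf C''(r)-r\mathbf C'''(r)$ is. They remark that the argument extends to other $m$ and $n$. Their conditions are only sufficient, and the loss can be total: they may allow only $\rho=0$ when $\rho_{\max}$ is arbitrarily close to one. They also require marginal smoothness parameters of at most one.

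In Section 2 we embed this criterion in a family whose loss tends to zero, and apply it to the two models. Section 3 shows the gain from the first new member of the family. The main proofs are in the appendices.

The kernels behind our conditions are known. They belong to the generalized hypergeometric class of Emery, Porcu and Bevilacqua [4], which extends the class of [3] and has Schoenberg's Bessel kernel as a limiting case. Inverting a convolution by a sequence of differential operators is also a classical idea [11]. Our main contribution is the converse in Theorem 2 b), which gives an exact mixture representation at a finite order, with a uniform error bound.

## 2 A complete family of conditions of Pólya type

We write $\theta$ for the operator $r\,d/dr$, whatever the name of the variable. Fix $n\ge1$ and integers $k\ge0$, $l\ge1$, and put
$$q=k+l+\lfloor n/2\rfloor,\qquad Q(z)=\prod_{j=1}^{l-1}\Big(1-\frac z{2j}\Big)\prod_{j=0}^{q-1}\Big(1-\frac z{2l-1+2j}\Big).$$
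Let $M_0$ be the identity, and for $k\ge1$ let
$$M_k\mathbf C(r)=\frac1{B(n/2,k)}\int_0^1\mathbf C(r\sqrt t)\,t^{n/2-1}(1-t)^{k-1}\,dt .$$
This is a linear combination of the truncated moments $r^{-n-2j}\int_0^r t^{n+2j-1}\mathbf C(t)\,dt$, $0\le j<k$. Define
$$P_{k,l}\mathbf C=-\theta\,Q(\theta)\,M_k\mathbf C .$$

We say that $\mathbf C$ satisfies **condition $(k,l)$** if $\mathbf a^T(P_{k,l}\mathbf C)\mathbf a$ is a nonnegative distribution on $(0,\infty)$ for every $\mathbf a\in\mathbb R^m$. For smooth $\mathbf C$ this means that $P_{k,l}\mathbf C(r)$ is positive semidefinite for all $r>0$.

**Theorem 1.** *Let $m,n\ge1$. If $\mathbf C$ satisfies condition $(k,l)$ for some $k\ge0$, $l\ge1$, then $\mathbf C$ is a covariance function in $\mathbb R^n$.*

**Remark 1.** For $n=1$ we have $P_{0,1}\mathbf C=r^2\mathbf C''$, and for $n=3$ we have $P_{0,1}\mathbf C=r^2(\mathbf C''-r\mathbf C''')/3$. So condition $(0,1)$ gives Theorem 1 of [13], whose proof also uses $\mathbf C(r)\to0$. For $n=1$, condition $(1,1)$ asks that
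$$\frac8r\int_0^r\mathbf C(t)\,dt-8\mathbf C(r)+4r\mathbf C'(r)-r^2\mathbf C''(r)$$
be positive semidefinite.

We now state the converse. Let $\mathbf C^{(t)}$ denote $\mathbf C$ with its off-diagonal entries multiplied by $t$.

**Theorem 2.** *Let $\mathbf C$ be a covariance function in $\mathbb R^n$.*

*a) There are functions $\mathbf C_l$ satisfying condition $(l^2,l)$ which converge uniformly to $\mathbf C$.*

*b) Suppose that $\mathbf C$ has a spectral density matrix $[F_{ij}]$ which is smooth on $(0,\infty)$, with $F_{ii}>0$. Suppose that for some constants $1\le c_1\le c_2\le\dots$,*
$$|\theta^pF_{ij}|\le c_p\,(F_{ii}F_{jj})^{1/2},\qquad p\ge1,\quad i,j=1,\dots,m.\tag{3}$$
*Then there are $K$, $l_0$ and a sequence $k_0(l)$, depending only on $n$ and $(c_p)$, such that $\mathbf C^{(t)}$ satisfies condition $(k,l)$ whenever*
$$l\ge l_0,\qquad k\ge k_0(l),\qquad 0\le t\le1-Km/l^2 .$$
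*If $c_p=c^p\,p!$ for some $c\ge1$, one can take $k_0(l)=l^2$.*

Assumption (3) can often be verified without computing a spectral density. For $\alpha\in(0,2]$, call $\psi$ an *$\alpha$-mixture* if $\psi(r)=\int e^{-(sr)^\alpha}\mu(ds)$ for a probability measure $\mu$ on $(0,\infty)$. Among continuous correlation functions vanishing at infinity, the 1-mixtures are the completely monotone ones, and the 2-mixtures are those valid in every dimension [16]. By Bernstein's theorem, an $\alpha$-mixture is an $\alpha'$-mixture for $\alpha\le\alpha'\le2$.

**Corollary 1.** *Let $C_{ij}=\sigma_{ij}\psi_{ij}$ with $\sigma_{ii}>0$. Suppose that all $\psi_{ij}$ are 2-mixtures and that the $\psi_{ii}$ are $\alpha$-mixtures for some $\alpha<2$.*

*(i) $\mathbf C$ is a covariance function in $\mathbb R^n$ if and only if, for every $t\in[0,1)$, the function $\mathbf C^{(t)}$ satisfies condition $(l^2,l)$ for some $l$.*

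*(ii) For the model (1), put*
$$\rho_{k,l}^2=\inf_{r}\frac{P_{k,l}\psi_{11}(r)\,P_{k,l}\psi_{22}(r)}{(P_{k,l}\psi_{12}(r))^2},\tag{4}$$
*where $r>0$ runs over the points with nonzero denominator. There are $K$ and $l_0$, depending only on $n$ and $\alpha$, such that for $l\ge l_0$ and $k\ge l^2$ we have $P_{k,l}\psi_{ii}\ge0$ and*
$$(1-K/l^2)\,\rho_{\max}\le\rho_{k,l}\le\rho_{\max}.\tag{5}$$

In particular, in each dimension a single condition gives $\rho_{\max}$ to within one per cent for all bivariate models with completely monotone components. We have not tried to obtain good numerical values of $K$ and $l_0$.

### 2.1 Powered exponential model

Let $\psi_{ij}(r)=\exp(-(s_{ij}r)^{\alpha_{ij}})$ in (1), with $s_{ij}>0$.

**Theorem 3.** *Let $n\ge1$, $\alpha_{11},\alpha_{22}\in(0,2)$ and $\alpha_{12}\in(0,2]$. The model is valid in $\mathbb R^n$ if and only if $|\rho|\le\lim_{l\to\infty}\rho_{l^2,l}$. The bound (5) holds with constants depending only on $n$ and $\max\{\alpha_{11},\alpha_{22}\}$. Moreover:*

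*(i) $\rho_{\max}>0$ if and only if $\alpha_{12}\ge(\alpha_{11}+\alpha_{22})/2$.*

*(ii) Let $\alpha_{12}\ge\max\{\alpha_{11},\alpha_{22}\}$ and $v_{ij}=s_{ij}^{-2}\,\Gamma((n+2)/\alpha_{ij})/\Gamma(n/\alpha_{ij})$. Then*
$$\rho_{\max}^2\le\Big(\frac{s_{12}^2}{s_{11}s_{22}}\Big)^n\,\frac{\Gamma(1+n/\alpha_{11})\,\Gamma(1+n/\alpha_{22})}{\Gamma(1+n/\alpha_{12})^2},$$
*with equality if and only if $2v_{12}\ge v_{11}+v_{22}$.*

The necessity in (i) was observed in [13]. The sufficient condition given there needs $\alpha_{ii}\le1$ and $\alpha_{12}\ge\max\{\alpha_{11},\alpha_{22}\}$, and it restricts the scales in the case of equality.

### 2.2 Generalized Cauchy model

Let $\psi_{ij}(r)=(1+(s_{ij}r)^{\alpha_{ij}})^{-\beta_{ij}/\alpha_{ij}}$ in (1), with $s_{ij},\beta_{ij}>0$. For $0<\operatorname{Re}z<\beta_{ij}$ put
$$I_{ij}(z)=\int_0^\infty r^{z-1}\psi_{ij}(r)\,dr=\frac{B\big(z/\alpha_{ij},(\beta_{ij}-z)/\alpha_{ij}\big)}{\alpha_{ij}\,s_{ij}^{z}}.$$

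**Theorem 4.** *Let $n\ge1$, $\alpha_{11},\alpha_{22}\in(0,2)$ and $\alpha_{12}\in(0,2]$. The model is valid in $\mathbb R^n$ if and only if $|\rho|\le\lim_{l\to\infty}\rho_{l^2,l}$, and (5) holds with the constants of Theorem 3. Moreover:*

*(i) If $\beta_{12}=n\le\min\{\beta_{11},\beta_{22}\}$ and $\max\{\beta_{11},\beta_{22}\}>n$, then $\rho_{\max}=0$. In all other cases, $\rho_{\max}>0$ if and only if*
$$2\alpha_{12}\ge\alpha_{11}+\alpha_{22}\quad\text{and}\quad2\beta_{12}\ge\min\{\beta_{11},n\}+\min\{\beta_{22},n\}.$$

*(ii) Let $\alpha_{12}\ge\alpha_{ii}$ and $\beta_{12}\ge\beta_{ii}>n+2$ for $i=1,2$, and put $v_{ij}=I_{ij}(n+2)/I_{ij}(n)$. Then $\rho_{\max}^2\le I_{11}(n)I_{22}(n)/I_{12}(n)^2$, with equality if and only if $2v_{12}\ge v_{11}+v_{22}$.*

The two inequalities in (i) appear in [13] as necessary conditions.

## 3 Example: the effect of a single average

For the powered exponential model, taking more derivatives does not remove the loss, whereas one truncated moment can remove it entirely.

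**Proposition 1.** *Consider the model of Section 2.1.*

*(i) Suppose that $\alpha_{12}<\max\{\alpha_{11},\alpha_{22}\}$, or that all $\alpha_{ij}$ equal $\alpha$ and $2s_{12}^\alpha<s_{11}^\alpha+s_{22}^\alpha$. Then no condition $(0,l)$ holds with $\rho\ne0$.*

*(ii) If $\alpha_{11},\alpha_{22}<1$ and $\rho_{\max}>0$, then condition $(1,1)$ holds for some $\rho\neq0$.*

*(iii) If all $\alpha_{ij}$ equal $\alpha\le1$ and $s_{12}\le\min\{s_{11},s_{22}\}$, then $\rho_{1,1}=\rho_{\max}$.*

*Proof.* Let $\psi=e^{-x}$ with $x=(sr)^\alpha$. Then
$$(\lambda-\theta)(x^ie^{-x})=\big((\lambda-\alpha i)x^i+\alpha x^{i+1}\big)e^{-x}.\tag{6}$$
So $P_{0,l}\psi$ is $e^{-x}$ times a nonzero polynomial in $x$. In case (i) the ratio in (4) therefore tends to zero as $r\to\infty$.

For $k=l=1$ put $g=-\theta Q(\theta)\psi$, so that $P_{1,1}\psi(r)=nr^{-n}\int_0^rt^{n-1}g(t)\,dt$. The polynomial $e^xg$ has no constant term. Hence $P_{1,1}\psi=O(\min\{r^\alpha,r^{-n}\})$.

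Up to a positive constant, $g$ arises from $xe^{-x}$ by applying $2j+1-\theta$ for $j=0,\dots,q-1$, and step $j$ acts on a polynomial of degree $j+1$. By (6), all coefficients are nonnegative if $\alpha\le1$, and the coefficient of $x$ is positive if $\alpha<1$. For $\alpha<1$, the function $P_{1,1}\psi$ is thus bounded below by a positive multiple of $\min\{r^\alpha,r^{-n}\}$. Together with Theorem 3 (i) this gives (ii).

In case (iii), $(sr)^nP_{1,1}\psi(r)$ is a positive increasing function of $sr$. So $\rho_{1,1}^2\ge(s_{12}^2/(s_{11}s_{22}))^n$. By Theorem 3 (ii) the right-hand side equals $\rho_{\max}^2$, and Theorem 1 gives the reverse inequality. ∎

For instance, take $n=1$, $\alpha_{ij}=3/4$, $s_{11}=s_{22}=1$ and $s_{12}=0.99$. The criterion of [13] allows only $\rho=0$, while $\rho_{1,1}=\rho_{\max}=0.99$.

## Appendix A: Sufficiency of the conditions

We write $(f*g)(r)=\int_0^\infty f(r/t)g(t)\,dt/t$ and $\widetilde f(w)=\int_0^\infty f(u)u^{2w-1}du$. Put
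$$A=l+\frac{n-1}2,\qquad D(z)=\prod_{j=0}^{k-1}\Big(1+\frac z{n+2j}\Big),\qquad p(z)=-\frac{zQ(z)}{D(z)} .$$
The beta integral gives $M_kr^z=r^z/D(z)$ for $\operatorname{Re}z>-n$.

The zeros of $Q$ are distinct positive integers, and $\deg Q\ge k+1$. Hence $1/p(-z)=\sum_\lambda d_\lambda/(z+\lambda)$, where $\lambda$ runs over $0$ and the zeros of $Q$, with $d_0=1$ and $\sum_\lambda d_\lambda=0$. Define $h(r)=\sum_\lambda d_\lambda r^\lambda$ for $r\le1$ and $h(r)=0$ for $r\ge1$. Then $h$ is continuous, $h(0)=1$, and
$$\int_0^\infty h(r)r^{z-1}dr=1/p(-z),\qquad\operatorname{Re}z>0.\tag{7}$$

The function $h$ is the kernel of [4] with parameters $(\alpha,\beta,\gamma)=(k+A,\,k+A+\frac12,\,k+A+q)$. We prove the property that we need directly.

**Lemma 1.** *In $\mathbb R^n$ the function $h$ has a spectral density $\kappa\ge0$. For some $c>0$,*
$$\widetilde\kappa(w)=c\,4^w\,\frac{\Gamma(k+w)\,\Gamma(A-w)}{\Gamma(A+\frac12-w)\,\Gamma(A+q-w)},\qquad-k<\operatorname{Re}w<A.\tag{8}$$

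*Proof.* The Weber–Schafheitlin integral [17, §13.41] and the duplication formula give
$$\int_0^\infty J_\nu(t)^2t^{-z}dt=\frac{\Gamma(\frac z2)\,\Gamma(\nu+\frac{1-z}2)}{2\sqrt\pi\,\Gamma(\frac{1+z}2)\,\Gamma(\nu+\frac{1+z}2)},\qquad0<\operatorname{Re}z<2\nu+1 .$$
Take $\nu=k+A-\frac12$ and $z=2A-2w$. Then $\kappa_0(u)=u^{1-2A}J_\nu(u/2)^2$ satisfies (8) with $k+A$ in place of $q$.

For odd $n$ we have $q=k+A$, and we put $\kappa=\kappa_0$. For even $n$ we have $q=k+A+\frac12$, and we put
$$\kappa(u)=\int_0^1\kappa_0(u\sqrt t)\,t^{k+2A-1}(1-t)^{-1/2}dt.$$
In both cases $\kappa\ge0$ and (8) holds. Since $A>n/2$, the function $\kappa$ is the spectral density of a bounded continuous function $H$.

It remains to show that $H$ is a positive multiple of $h$. Put $\mathcal L_H(t)=\int_{\mathbb R^n}H(\|\mathbf x\|)e^{-t\|\mathbf x\|^2}d\mathbf x$, and define $\mathcal L_h$ likewise. Then
$$\mathcal L_H(t)=(\pi/t)^{n/2}\int_{\mathbb R^n}\kappa(\|\mathbf u\|)e^{-\|\mathbf u\|^2/(4t)}d\mathbf u.$$
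For $0<\operatorname{Re}w<n/2$, Fubini's theorem and (7) give, up to positive constants,
$$\int_0^\infty t^{w-1}\mathcal L_H(t)\,dt=4^{-w}\,\Gamma(\tfrac n2-w)\,\widetilde\kappa(w),\qquad\int_0^\infty t^{w-1}\mathcal L_h(t)\,dt=\frac{\Gamma(w)}{p(2w-n)} .$$
In Pochhammer notation, $p(2w-n)$ is a positive multiple of $(\frac n2-w)_l\,(A-w)_q/(w)_k$. By (8) and $A+\frac12=\frac n2+l$, the two expressions agree up to a positive factor. Uniqueness of the Mellin and Laplace transforms shows that the same is true of $H$ and $h$. We normalize $\kappa$ so that $H=h$. ∎

Let $h_1=-\theta h$. It is integrable for $dr/r$, and $\int_0^\infty h_1(r)r^{z-1}dr=D(-z)/Q(-z)$ for $\operatorname{Re}z>-1$. On the line $\operatorname{Re}z=0$, the operators $Q(\theta)$ and $M_k$ multiply such transforms by $Q(-z)$ and $1/D(-z)$. Hence $Q(\theta)M_k(h_1*\eta)=\eta$ for all $\eta\in C_c^\infty(0,\infty)$. Convolving with a bounded measurable function $\varphi$ yields
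$$\eta*\varphi=h_1*\big((Q(\theta)\eta)*M_k\varphi\big)=\eta*Q(\theta)M_k(h_1*\varphi).\tag{9}$$

**Lemma 2.** *Let $\mu$ be a finite signed measure on $(0,\infty)$. Put $G(r)=\mu((r,\infty))$ and $\psi(r)=\int h(r/t)\,\mu(dt)$. Then $\psi=h_1*G$, and $P_{k,l}\psi(r)\,dr/r=\mu(dr)$ as distributions.*

*Proof.* The first claim follows from Fubini's theorem and $h(r)=\int_r^\infty h_1(v)\,dv/v$. Now (9) with $\varphi=G$ gives $Q(\theta)M_k\psi=G$. Applying $-\theta$ gives the second claim. ∎

*Proof of Theorem 1.* Fix $\mathbf a\in\mathbb R^m$ and let $\psi=\mathbf a^T\mathbf C\mathbf a$. Take $\eta\in C_c^\infty(0,\infty)$ with $\eta\ge0$ and $\int\eta\,dr/r=1$. The function $G=(Q(\theta)\eta)*M_k\psi$ is smooth and bounded, and it vanishes at infinity. Moreover $-\theta G=\eta*P_{k,l}\psi\ge0$. So $G(r)=\mu((r,\infty))$ for a finite measure $\mu\ge0$.

By (9) and Lemma 2, $(\eta*\psi)(r)=\int h(r/t)\,\mu(dt)$, and this extends to $r=0$ by continuity. By Lemma 1, $\eta*\psi$ is positive definite. Letting the support of $\eta$ shrink to $\{1\}$ shows that $\psi$ is positive definite.

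By Bochner's theorem and polarization, $\mathbf C$ is the Fourier transform of a real symmetric matrix $[\mu_{ij}]$ of finite measures with $\sum a_ia_j\mu_{ij}\ge0$ for all real $\mathbf a$. This matrix measure is positive semidefinite, so $\mathbf C$ is a covariance function. ∎

## Appendix B: Sharpness of the conditions

We show that $r^nP_{k,l}\psi(r)$, suitably normalized, is close to the spectral density of $\psi$ at a frequency proportional to $1/r$. For $k\ge1$ define $\tau>0$ by $2\log\tau=\widetilde\kappa'(0)/\widetilde\kappa(0)$, and put
$$\kappa_1(v)=\frac{\kappa(\tau v)}{\widetilde\kappa(0)},\qquad R(w)=\frac1{\widetilde{\kappa}_1(w)}=\frac{\widetilde\kappa(0)\,\tau^{2w}}{\widetilde\kappa(w)} .$$
Then $R(0)=1$ and $R'(0)=0$.

**Lemma 3.** *Let $b\ge1$ be an integer, $l\ge8b$ and $k\ge l^2$. For $w=x+iy$ with $|x|\le b$,*
$$|R(w)-1|\le Kl^{-2}\,(1+|y|)^{n+2b+4}\,(1+4y^2/k^2)^l,$$
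*where $K$ depends only on $n$ and $b$.*

*Proof.* The value of $K$ may change from line to line. In the strip, $\operatorname{Re}(A-w)\ge l/2$, while $k+w$ and $A+q-w$ have real part at least $k/2$. So $R$ is holomorphic and has no zeros there. With the trigamma function $T(z)=\sum_{j\ge0}(z+j)^{-2}$, formula (8) gives
$$(\log R)''(w)=\big[T(A+\tfrac12-w)-T(A-w)\big]+\big[T(A+q-w)-T(k+w)\big].$$
We have $|T'(z)|\le3(\operatorname{Re}z)^{-2}$ for $\operatorname{Re}z\ge1$, and $0\le A+q-k\le2l+n$. So the two brackets are bounded by $K/l^2$ and $K(l+|w|)/k^2$. Integrating twice from $0$ gives
$$|\log R(w)|\le K(1+|w|)^3/l^2 .\tag{10}$$

To treat large $|y|$, put
$$\Phi(s)=\Big|\frac{\Gamma(s)}{\Gamma(s+iy)}\Big|^2=\prod_{j\ge0}\Big(1+\frac{y^2}{(s+j)^2}\Big),\qquad s>0.$$
This function is nonincreasing. Hence $\Phi(s)/\Phi(s')\le(1+y^2/s^2)^J$ whenever $J\in\mathbb N$ and $0<s'\le s+J$. Therefore
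$$\Big|\frac{R(w)}{R(x)}\Big|^2=\frac{\Phi(A-x)}{\Phi(A+\frac12-x)}\cdot\frac{\Phi(k+x)}{\Phi(A+q-x)}\le(1+y^2)\Big(1+\frac{4y^2}{k^2}\Big)^{2l+n+2b}.$$
Since $|R(x)|\le K$ by (10), we obtain
$$|R(w)|\le K(1+|y|)^{n+2b+1}(1+4y^2/k^2)^l.\tag{11}$$

If $(1+|w|)^3\le l^2$, the claim follows from (10). Otherwise $|R-1|\le(1+|R|)(1+|w|)^3/l^2$, and it follows from (11). ∎

**Lemma 4.** *Let $1=c_0\le c_1\le\dots$, and put $b=\lceil c_1\rceil$ and $N=n+2b+6$. Let $\omega>0$ satisfy $\int_0^\infty\omega(u)u^{n-1}du<\infty$ and*
$$\omega(uv)\le\max\{v,1/v\}^{c_1}\,\omega(u),\qquad u,v>0.$$
*Let $\psi$ have a smooth real spectral density $f$, of either sign, with $|\theta^jf|\le c_j\omega$ for all $j\ge0$. Then for $l\ge8b$, $k\ge l^2$ and $r>0$,*
$$\big|\widetilde\kappa(0)\,r^nP_{k,l}\psi(r)-f(\tau/r)\big|\le\frac{KS}{l^2}\,\omega(\tau/r),\qquad S=\sum_{j=0}^{2l}\binom{2l}j\frac{c_{N+j}}{k^j},$$
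*where $K$ depends only on $n$ and $b$.*

*Proof.* Let $W(w)=(2b-w)^N(1-2w/k)^{2l}$. For $w=x+iy$ with $|x|\le b$,
$$|1-2w/k|^{2l}\ge(1-2b/k)^{2l}(1+4y^2/k^2)^l\ge\tfrac12(1+4y^2/k^2)^l .$$
By Lemma 3, the function $E=(R-1)/W$ is holomorphic in the strip and bounded there by $Kl^{-2}(1+|y|)^{-2}$. Apply Mellin inversion and move the contour to $x=\pm b$. This gives a real function $\epsilon$ with $\widetilde\epsilon=E$ for $|x|<b$ and
$$|\epsilon(v)|\le Kl^{-2}\min\{v,1/v\}^{2b}.$$

Define
$$\gamma=f+\epsilon*\big(W(-\theta/2)f\big).$$
Since $W(-\theta/2)=(2b+\theta/2)^N(1+\theta/k)^{2l}$, we have $|W(-\theta/2)f|\le KS\omega$. The assumption on $\omega$ and the inequality $2b-c_1\ge1$ then give
$$|\gamma-f|\le KSl^{-2}\,\omega.\tag{12}$$

We claim that $\kappa_1*\gamma=f$. The operator $-\theta/2$ multiplies $\widetilde f(w)$ by $w$. So if $f$ has compact support in $(0,\infty)$, the claim follows from $(1+EW)/R=1$.

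In general, replace $f$ by $\zeta(\delta\log u)f(u)$, where $\zeta\in C_c^\infty(\mathbb R)$ equals one near zero, and let $\delta\downarrow0$. The $\theta$-derivatives of order at most $N+2l$ converge pointwise and are bounded by a fixed multiple of $\omega$. Both $|\epsilon|$ and $\kappa_1$ are integrable against $\max\{v,1/v\}^{c_1}dv/v$; for $\kappa_1$ this follows from (8), because $b<\min\{k,A\}$. Dominated convergence proves the claim.

After a change of variables, the claim reads
$$f(u)=\int_0^\infty t^n\kappa(ut)\,g(t)\,\frac{dt}t,\qquad g(t)=\frac{\gamma(\tau/t)}{\widetilde\kappa(0)\,t^n}.$$
By (12) and the integrability of $\omega$, we have $\int|g|\,dt/t<\infty$. The function $t^n\kappa(t\,\cdot)$ is the spectral density of $h(\cdot/t)$. So Fubini's theorem gives $\psi(r)=\int h(r/t)g(t)\,dt/t$. By Lemma 2, $P_{k,l}\psi=g$, and (12) is the assertion. ∎

*Proof of Theorem 2.* a) Take $k=l^2$. Let $Y_l$ be a random variable with density proportional to $\kappa_1(v)v^{n-1}$. By Lemma 3 with $b=n$,
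$$\mathbb E\,Y_l^{iy}=R(n/2)/R((n+iy)/2)\to1,\qquad y\in\mathbb R.$$
So $Y_l\to1$ in probability. The function $x\mapsto\mathbf C(e^x)$ is bounded and uniformly continuous. Hence $\mathbf C_l(r)=\mathbb E\,\mathbf C(rY_l)$ converges uniformly to $\mathbf C$.

By Schoenberg's theorem [16], $\mathbf a^T\mathbf C(r)\mathbf a=\int\Omega_n(ru)\,\mu(du)$. Here $\Omega_n$ is the characteristic function of the uniform law on the unit sphere and $\mu\ge0$ is finite. The measure $\mu$ has no atom at zero, because $\mathbf C$ vanishes at infinity. Since $\mathbb E\,\Omega_n(rY_l)=h(r/\tau)$, we get $\mathbf a^T\mathbf C_l(r)\mathbf a=\int h(ru/\tau)\,\mu(du)$. By Lemma 2, $\mathbf C_l$ satisfies condition $(l^2,l)$.

b) We first bound $S$. For fixed $l$ it tends to $c_N$ as $k\to\infty$. So we can choose $k_0(l)\ge l^2$ with $S\le2c_N$ for $k\ge k_0(l)$. If $c_j=c^jj!$, then $c_{N+j}\le(2c)^NN!\,(4cl)^j$ for $j\le2l$. In that case, for every $k\ge l^2$,
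$$S\le(2c)^NN!\,(1+4cl/k)^{2l}\le(2c)^NN!\,e^{8c}.$$

Apply Lemma 4 to $f=F_{ij}$ and $\omega=(F_{ii}F_{jj})^{1/2}$. Its hypotheses hold: (3) gives $|\theta\log\omega|\le c_1$, positive semidefiniteness gives $|F_{ij}|\le\omega$, and $\omega\le(F_{ii}+F_{jj})/2$ gives integrability.

Fix $r>0$. Let $\mathbf F=[F_{ij}(\tau/r)]$ and $\boldsymbol\Delta=\operatorname{diag}(F_{ii}(\tau/r)^{-1/2})$. For $0\le t\le1$ we obtain
$$\widetilde\kappa(0)\,r^n\,\boldsymbol\Delta\,P_{k,l}\mathbf C^{(t)}(r)\,\boldsymbol\Delta=t\,\boldsymbol\Delta\mathbf F\boldsymbol\Delta+(1-t)\,\mathbf I+\mathbf E,$$
where all entries of $\mathbf E$ have modulus at most $K/l^2$. The first term is positive semidefinite, and the operator norm of $\mathbf E$ is at most $Km/l^2$. So the sum is positive semidefinite if $1-t\ge Km/l^2$. ∎

We write $\asymp$ when the ratio of two functions lies between positive constants. The spectral density $f_\alpha$ of $e^{-r^\alpha}$ is continuous, and it is positive because it is a mixture of Gaussian densities. For $\alpha<2$, the function $u^{n+\alpha}f_\alpha(u)$ has a finite positive limit at infinity [2, Theorem 2.1]. Thus
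$$f_\alpha(u)\asymp(1+u)^{-n-\alpha}\quad(\alpha<2),\qquad f_2(u)=O\big((1+u)^{-n-2}\big).\tag{13}$$

*Proof of Corollary 1.* The spectral density of a 2-mixture has the form $f(u)=\int e^{-tu^2}\nu(dt)$ with $\nu\ge0$. For complex $z$ with $|z|\le\frac14$ we have $\operatorname{Re}e^{2z}>\frac14$, and so $|f(ue^z)|\le f(u/2)$. Cauchy's inequality gives
$$|\theta^pf(u)|\le4^p\,p!\,f(u/2).$$
By (13) there is $L=L(n,\alpha)\ge1$ with $f_\alpha(u/2)\le Lf_\alpha(u)$. This inequality passes to all $\alpha$-mixtures. Hence, if $\mathbf C$ is a covariance function,
$$|\theta^pF_{ij}(u)|\le4^pp!\,|F_{ij}(u/2)|\le4^pp!\,\big(F_{ii}(u/2)F_{jj}(u/2)\big)^{1/2}\le(4L)^pp!\,\big(F_{ii}(u)F_{jj}(u)\big)^{1/2}.$$

So Theorem 2 b) applies with $c=4L$. This proves the necessity in (i). The sufficiency follows from Theorem 1 by letting $t\uparrow1$.

For (ii), apply Theorem 2 b) to the model with $\rho=\rho_{\max}$, with $l$ so large that the range of $t$ is nonempty. This gives $P_{k,l}\psi_{ii}\ge0$ and the lower bound in (5). The model with $\rho=\rho_{k,l}$ then satisfies condition $(k,l)$, so Theorem 1 gives the upper bound. ∎

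## Appendix C: The two parametric models

**Lemma 5.** *Let $\psi_{12}$ be a 2-mixture, and let $\psi_{ii}(r)=\int\psi_{12}(r/t)\,\mu_i(dt)$ with probability measures $\mu_i$ on $(0,\infty)$. Suppose that $I_{ij}(z)=\int_0^\infty r^{z-1}\psi_{ij}(r)\,dr$ is finite at $z=n+2$, and put $v_{ij}=I_{ij}(n+2)/I_{ij}(n)$. Then*
$$\rho_{\max}^2\le I_{11}(n)I_{22}(n)/I_{12}(n)^2,$$
*with equality if and only if $2v_{12}\ge v_{11}+v_{22}$.*

*Proof.* The bound is the value of the ratio in (2) at $u=0$. Taylor expansion of the Fourier integral gives
$$f_{ij}(u)/f_{ij}(0)=1-v_{ij}u^2/(2n)+o(u^2).$$
So equality forces $2v_{12}\ge v_{11}+v_{22}$.

Conversely, assume this inequality. The function $\varphi(x)=f_{12}(\sqrt x)/f_{12}(0)$ is the Laplace transform of a probability measure, so it is decreasing and log-convex. We have
$$f_{ii}(u)=\int t^nf_{12}(ut)\,\mu_i(dt),\qquad I_{ii}(z)=I_{12}(z)\int t^z\mu_i(dt).$$
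Hence $f_{ii}(u)/f_{ii}(0)=\mathbb E\,\varphi(u^2X_i)$ for a positive random variable $X_i$ with mean $v_{ii}/v_{12}$. Jensen's inequality, log-convexity and monotonicity give, in this order,
$$\frac{f_{11}(u)f_{22}(u)}{f_{11}(0)f_{22}(0)}\ge\varphi\Big(\frac{v_{11}}{v_{12}}u^2\Big)\,\varphi\Big(\frac{v_{22}}{v_{12}}u^2\Big)\ge\varphi\Big(\frac{v_{11}+v_{22}}{2v_{12}}u^2\Big)^2\ge\varphi(u^2)^2 .$$
So the infimum in (2) is the value at zero. ∎

*Proof of Theorem 3.* The first two assertions follow from Corollary 1 with $\alpha=\max\{\alpha_{11},\alpha_{22}\}$. Part (i) follows from (2) and (13). In part (ii) each $\psi_{ii}$ is an $\alpha_{12}$-mixture, so Lemma 5 applies with $I_{ij}(z)=\Gamma(z/\alpha_{ij})/(\alpha_{ij}s_{ij}^z)$. ∎

*Proof of Theorem 4.* We have
$$(1+r^\alpha)^{-\beta/\alpha}=\frac\alpha{\Gamma(\beta/\alpha)}\int_0^\infty e^{-(tr)^\alpha}t^{\beta-1}e^{-t^\alpha}dt .$$
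So this function is an $\alpha$-mixture, and Corollary 1 gives the first two assertions.

(i) We recall the behaviour of the spectral density $f$ (cf. [12]). It is a constant multiple of
$$\int_0^\infty f_\alpha(u/t)\,t^{\beta-n-1}e^{-t^\alpha}dt.$$
As $u\to\infty$, (13) gives $f(u)\asymp u^{-n-\alpha}$ for $\alpha<2$ and $f(u)=O(u^{-n-2})$ for $\alpha=2$. So the ratio in (2) stays away from zero at infinity exactly when $2\alpha_{12}\ge\alpha_{11}+\alpha_{22}$.

As $u\to0$, the range $t\le u$ contributes $O(u^{\beta-n})$, and on the range $t\ge u$ we have $f_\alpha(u/t)\asymp1$. Hence
$$f(u)\asymp u^{\bar\beta-n}\,(\log(1/u))^{d},$$
where $\bar\beta=\min\{\beta,n\}$, and $d=1$ if $\beta=n$ and $d=0$ otherwise. So the ratio stays away from zero at the origin exactly when either $2\bar\beta_{12}>\bar\beta_{11}+\bar\beta_{22}$, or equality holds and $2d_{12}\le d_{11}+d_{22}$.

The inequality $2\bar\beta_{12}\ge\bar\beta_{11}+\bar\beta_{22}$ is equivalent to $2\beta_{12}\ge\bar\beta_{11}+\bar\beta_{22}$. The combination of $2\bar\beta_{12}=\bar\beta_{11}+\bar\beta_{22}$ and $2d_{12}>d_{11}+d_{22}$ is precisely the exceptional case in the statement. Since the ratio is positive and continuous on $(0,\infty)$, part (i) follows.

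(ii) By Lemma 5 it suffices to show that $\psi_{ii}$ is a scale mixture of $\psi_{12}$. We may take unit scales. Write $(\alpha,\beta)$ and $(\alpha',\beta')$ for the parameters of $\psi_{ii}$ and $\psi_{12}$. For $0<\operatorname{Re}z<\beta$, the quotient $I_{ii}(z)/I_{12}(z)$ is a positive multiple of
$$\frac{\Gamma(z/\alpha)}{\Gamma(z/\alpha')}\cdot\frac{\Gamma((\beta-z)/\alpha)}{\Gamma((\beta-z)/\alpha')}\cdot\frac{\Gamma((\beta-z)/\alpha')}{\Gamma((\beta'-z)/\alpha')}.$$

Each factor has the form $\int t^z\mu(dt)$ with $\mu\ge0$. For the first two this holds because $e^{-r^\alpha}$ is an $\alpha'$-mixture. The third equals one or is a multiple of a beta integral. So the product has the same form, with some measure $\mu_i\ge0$.

Uniqueness of the Mellin transform gives $\psi_{ii}(r)=\int\psi_{12}(r/t)\,\mu_i(dt)$ for almost all $r$. The right-hand side is monotone and the left-hand side is continuous, so the identity holds for all $r>0$. Letting $r\to0$ shows that $\mu_i$ is a probability measure. ∎
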